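\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,algpseudocode,algorithm}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bSig}{\mathbf{\Sigma}}

\begin{document}

\title[On a backward stable Eberlein-type method]{On a backward stable Eberlein-type method for the eigenvalues of graded matrix products}
\author{Claude}
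\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a norm-reducing Jacobi-type method for the eigenvalues of a product $B_p^{\pm1}D_p\cdots B_1^{\pm1}D_1$, where the $B_j$ are arbitrary nonzero complex $n\times n$ matrices and the $D_j$ are nonsingular and diagonal. In floating-point arithmetic without overflow or underflow, the method terminates, and its output is the exact spectrum of one product in which each $B_j$ is slightly perturbed and each $D_j$ is unchanged. If the unit roundoff $u$ satisfies $q^2u\leq1$, the relative perturbations are at most $qu$ and the number of operations is at most $q$. Here $q$ is a polynomial, of high degree, in $np$, $\log(1/u)$ and the logarithms of the condition numbers of the $D_j$. For a randomized variant with a prescribed failure probability, $q$ does not depend on the $D_j$. No assumption is made on the gaps, multiplicities or conditioning of the eigenvalues.
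\end{abstract}

\maketitle

\section{Introduction}

Eberlein's method~\cite{Eb62} seeks the eigenvalues of a general matrix $A\in\C^{n\times n}$ through similarity transformations
$$A^{(i+1)}=T_i^{-1}A^{(i)}T_i,\quad A^{(0)}=A.$$
Each $T_i$ has a unitary factor, which works on the Hermitian part of $A^{(i)}$, and a nonunitary factor, which lowers the Frobenius norm. Convergence theorems for several pivot strategies are given in~\cite{Ve76,Ha82,BP24}. Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BP25} extended the method and its convergence theory to block matrices. They also proposed multiplying $A$ by a random complex number, in order to separate the real parts of the eigenvalues.

These theorems concern exact arithmetic. The experiments in~\cite{BP25} produce accurate eigenvalues, but we know of no proof that any method of this type is backward stable. The obstacle is clear. A rounding error $E$ committed in step $i$ corresponds to the perturbation $TET^{-1}$ of $A$, where $T=T_0\cdots T_i$, and $T$ can be arbitrarily ill conditioned.

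One would in fact like more than normwise stability. A principal reason for using Jacobi methods is their accuracy on \emph{graded} matrices, whose rows and columns are scaled very differently. This accuracy is established for positive definite matrices~\cite{DV92} and, given a rank-revealing decomposition, for singular values~\cite{DGESVD} and symmetric indefinite matrices~\cite{DKM09}. For nonsymmetric eigenvalues, the survey~\cite{DDHK} lists only totally nonnegative and certain sign regular matrices. The perturbation theory of general graded matrices is studied in~\cite{St01}. High relative accuracy of a nonsymmetric Jacobi method is observed experimentally in~\cite{BMP26}.

In this paper, we give an Eberlein-type method that is backward stable with respect to any grading. It applies to products
\begin{equation}\label{eq:product}
B_p^{e_p}D_p\cdots B_1^{e_1}D_1,\quad e_j\in\{1,-1\},
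\end{equation}
of nonzero matrices $B_j\in\C^{n\times n}$ and nonsingular diagonal matrices $D_j$. This covers a general matrix, a graded matrix, and a pencil whose two coefficients have unrelated gradings. We use the standard floating-point model, with unit roundoff $u$ and without overflow or underflow. Theorem~\ref{tm:graded} states that, if $q^2u\leq1$, the method stops after at most $q$ operations and returns the exact spectrum of
\begin{equation}\label{eq:perturbed}
(B_p+\delta B_p)^{e_p}D_p\cdots(B_1+\delta B_1)^{e_1}D_1,\qquad \|\delta B_j\|\leq qu\|B_j\|.
\end{equation}
For the deterministic method, $q$ is a polynomial in $np$, $\log(1/u)$ and $\sum_j\log\kappa(D_j)$. For a randomized variant with a prescribed failure probability, $q$ does not depend on the $D_j$. A backward error $\varepsilon$ then needs only $O(\log(np/\varepsilon))$ mantissa bits, however strong the grading. One perturbation accounts for all the eigenvalues, including clustered and defective ones.

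Polynomial-time eigensolvers for a single matrix are known; see~\cite{ABBCS,BGKS} and, in exact arithmetic,~\cite{Co26}. Their errors are measured against $\|A\|$. The periodic QR algorithm~\cite{BGV92}, when it converges, has a small normwise backward error in each factor. Neither guarantee by itself protects the small eigenvalues of a graded problem.

Our method diagonalizes $A^*A$ instead of $A+A^*$. Its norm-reducing step is a truncated form of the generalized Aluthge transform. The Aluthge transform~\cite{Al90} does not increase the norm of any polynomial in $A$~\cite{FJKP}, and its iterates converge in exact arithmetic~\cite{APS11}. Our main tool, Theorem~\ref{tm:scaling}, can be read as a dual and nonlinear form of the first of these facts. It shows that an error can be carried back through the nonunitary step with no first-order growth, provided that one does not use the similarity that was actually applied.

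The results have limits. They concern eigenvalues only, and they do not settle the stability of the original Eberlein method. The degree of $q$ in $np$ exceeds twenty, so the bounds are asymptotic and say nothing about IEEE double precision. We also give a cheap way to obtain a backward error of the form~\eqref{eq:perturbed} from the periodic QR algorithm, but without a guarantee of termination.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:method} describes the method. Stability and convergence are proved in Section~\ref{sec:convergence} and applied to graded problems in Section~\ref{sec:graded}. Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the spectral norm, $\kappa$ for the corresponding condition number, and $\sigma_1\geq\sigma_2\geq\cdots$ for singular values. Each arithmetic operation and square root has relative error at most $u$, and there is no overflow or underflow~\cite{Hi02}. The input has $p$ factors of order $n\geq2$. Set
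$$N=np,\quad \ell=\lceil\log_2(1/u)\rceil,\quad \eta=C_0N^3\ell u.$$
The numbers $C_0,C_1,C_2,C_3,C$ are sufficiently large absolute constants, chosen in this order. The constants in $O(\cdot)$ are absolute. In a matrix formula, $O(x)$ is a matrix of Frobenius norm $O(x)$. We assume throughout that
\begin{equation}\label{eq:standing}
N^{40}\ell^6u\leq C^{-2}.
\end{equation}
This follows from the hypotheses of the main theorems. The algorithm creates subproblems of order $m\leq n$, some with only one factor. We denote the number of factors of a subproblem again by $p$, while $N$ keeps its original value.

A sequence of nonsingular matrices $A_1,\ldots,A_p\in\C^{m\times m}$ is identified with the \emph{cyclic block matrix} $\bA$ that has $A_j$ in block position $(j+1,j)$ and zeros elsewhere. Block indices are taken modulo $p$. By $\lambda(\bA)$ we mean the multiset of eigenvalues of the product $A_p\cdots A_1$. If $\bT=\diag(T_1,\ldots,T_p)$ is nonsingular, then $\bA'=\bT^{-1}\bA\bT$ has the factors $T_{j+1}^{-1}A_jT_j$, so $\lambda(\bA')=\lambda(\bA)$. In this case we write $\bA'\sim\bA$.

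The \emph{backward error} of a multiset $Z$ of $m$ complex numbers is
$$\beta(\bA,Z)=\min\big\{\|\bE\|_F \ : \ \bE\text{ block diagonal},\ \lambda((I+\bE)\bA)=Z\big\}.$$
Thus each factor is perturbed multiplicatively. If $\bR$ and $\bF$ are block diagonal and $\bR$ is unitary, then
\begin{equation}\label{eq:basic}
\beta(\bA,Z)\leq b+(1+b)\|\bF\|_F,\quad\text{where } b=\beta\big(\bR^*(I+\bF)\bA\bR,Z\big).
\end{equation}

We say that $\bA=\bW\bSig$ is in \emph{polar form} if $A_j=W_j\Sigma_j$, where $W_j$ is unitary and $\Sigma_j$ is diagonal with positive nonincreasing diagonal entries. For a \emph{cut} $k$, $1\leq k<m$, we partition an $m\times m$ matrix $X$ into parts $X^{11},X^{12},X^{21},X^{22}$, with $X^{11}$ of order $k$. Set
$$\delta_k(\bA)^2=\sum_j\|W_j^{21}\|_F^2=\sum_j\|W_j^{12}\|_F^2.$$

For a matrix $X$, let $\phi_0(X)=0$,
$$\phi_k(X)=\log(\sigma_1\cdots\sigma_k),\qquad \gamma_k(X)=\log\frac{\sigma_k}{\sigma_{k+1}}=2\phi_k(X)-\phi_{k-1}(X)-\phi_{k+1}(X).$$
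For a cyclic block matrix, let
$$\phi_k(\bA)=\sum_j\phi_k(A_j),\qquad L(\bA)=\sum_j\log\kappa(A_j),\qquad \psi_k(\bA)=\log|\lambda_1\cdots\lambda_k|,$$
where the elements of $\lambda(\bA)$ are ordered by nonincreasing modulus. Since $e^{\phi_k(X)}$ is the norm of the $k$th compound matrix $\wedge^kX$, we have
\begin{equation}\label{eq:weyl}
\phi_k(XY)\leq\phi_k(X)+\phi_k(Y),\qquad \psi_k(\bA)\leq\phi_k(\bA).
\end{equation}
Multiplication of $\bA$ by a block diagonal $I+\bF$, $\|\bF\|_F\leq1/2$, changes each $\gamma_k(A_j)$ by $O(\|\bF\|_F)$. It changes $\phi_k(\bA)$ and $L(\bA)$ by $O(N\|\bF\|_F)$.

\section{An Eberlein-type algorithm in polar form}\label{sec:method}

The method alternates a unitary transformation $\bA\to\bR^*\bA\bR$, which restores the polar form, with a diagonal norm-reducing transformation $\bA\to\bS\bA\bS^{-1}$. Let $t$ be the power of two in the interval $(2^{-7}N^{-2},2^{-6}N^{-2}]$. The other parameters are
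\begin{equation}\label{eq:parameters}
\alpha=2^{-6}N^{-1},\quad g=2^{-16}N^{-3},\quad M=2\lceil C_1N^9\ell\rceil,\quad \theta=(gM\eta)^{1/2}.
\end{equation}

\subsection{Unitary transformations}

Let $G(A)$ be the Gram matrix of the normalized columns of $A$, and let $\omega(A)=\|G(A)-I\|_F$. We only need to orthogonalize columns that are already nearly orthogonal. The error analysis of one rotation and the use of $\det G(A)$ in the next proof go back to~\cite{DV92}. We include the proof because we need a bound on the number of rotations.

\begin{Proposition}\label{prop:jacobi}
Let the factors of $\bA$ be floating-point matrices with $\omega(A_j)\leq1/8$. Using $O(N^4\ell)$ operations, the one-sided Jacobi method computes matrices $\Sigma_j$ and $\widehat W_j$ for which there is a polar form
$$\bW\bSig=\bR^*(I+\bF)\bA\bR,\qquad \|\bF\|_F\leq\eta,\qquad \sum_j\|\widehat W_j-W_j\|_F\leq\eta.$$
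Here $\bR$ and $\bF$ are block diagonal and $\bR$ is unitary.
\end{Proposition}

\begin{proof}
To each factor $A$ we apply $2n^2\ell$ rotations from the right. The pivot is always the pair of columns with the largest computed cosine in modulus. A rotation, together with the recomputation of the affected cosines, costs $O(n^2)$ operations.

Put $h^2=-\log\det G(A)$. If $1+x_r$ are the eigenvalues of $G=G(A)$, then $\sum x_r=0$ and $h^2=\sum(x_r-\log(1+x_r))$. Hence $h\leq1/8$ initially. As long as $h\leq1/4$, we have $|x_r|\leq1/2$ and $h\leq\omega\leq2h$. An exact rotation preserves $|\det A|$ and multiplies the product of the squared column norms by $1-|z|^2$, where $z$ is the pivot cosine. It therefore lowers $h^2$ by at least $|z|^2$. Our pivot has $|z|\geq h/n-O(nu)$.

Let $v,w$ be the pivot columns, $\|v\|\geq\|w\|$. Since $|z|\leq1/2$, their computed Gram matrix is the exact Gram matrix of two columns that differ from them by relative amounts $O(nu)$. The exact Jacobi rotation for that matrix, with angle at most $\pi/4$, has sine $O(\|w\|/\|v\|)$. Its entries are computed with relative errors $O(u)$, and it changes both column norms by bounded factors. So the computed step is an exact Jacobi step, preceded and followed by relative perturbations $O(nu)$ of two columns.

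Such a perturbation is a left multiplication by $I+O(nu)$, because $\|G^{-1}\|\leq2$. It changes $G$ by a matrix $X=O(nu)$ with zero diagonal. Thus it changes $h^2$ by
$$-\tr\big((G^{-1}-I)X\big)+O(\|X\|_F^2)=O(hnu+n^2u^2).$$
Consequently, one computed rotation replaces $h$ by at most $(1-1/(2n^2))h+O(nu)$. So $h$ stays below $1/4$ and ends at $O(n^3u)$.

After sorting the columns by their computed norms, we have $(I+O(n^3\ell u))A_jR_j=U_j\Sigma_j$, with unitary $R_j$ and $U_j$ known up to $O(n^3\ell u)$. Take $W_j=R_{j+1}^*U_j$.
\end{proof}

We call the exact polar form $\bW\bSig$ a \emph{state} of the algorithm. The computer holds $\Sigma_j$ and $\widehat W_j$.

\subsection{Norm-reducing transformations}

A reduction of the norm does not by itself protect the eigenvalues. For diagonal balancing this was observed in~\cite{Wa06}. For Eberlein's hyperbolic transformations, take
$$A=\begin{bmatrix}\epsilon&0&1\\0&-\epsilon&1\\0&0&1\end{bmatrix},\qquad
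T=\begin{bmatrix}\cosh\chi&\sinh\chi&0\\ \sinh\chi&\cosh\chi&0\\0&0&1\end{bmatrix},\qquad x=e^{\chi}.$$
The eigenvalue condition numbers of $A$ stay bounded as $\epsilon\to0$. We have $\|T^{-1}AT\|_F^2=1+2x^{-2}+\epsilon^2(x^4+x^{-4})$, which is smallest for $x\approx\epsilon^{-1/3}$. For that $x$, the eigenvalues $\pm\epsilon$ of $T^{-1}AT$ have condition numbers at least $x^2/2\approx\epsilon^{-2/3}/2$.

We use a different transformation. For $\bA=\bW\bSig$ in polar form, put $y_{kj}=\min\{\gamma_k(A_j),1\}$ and
\begin{equation}\label{eq:S}
S_j=\diag(s_{1j},\ldots,s_{mj}),\qquad s_{1j}=1,\qquad s_{k+1,j}=s_{kj}e^{-ty_{kj}}.
\end{equation}
Let $\bS=\diag(S_1,\ldots,S_p)$ and $\bA^+=\bS\bA\bS^{-1}$, that is,
$$A_j^+=S_{j+1}W_j\big(\Sigma_jS_j^{-1}\big).$$
If $p=1$ and all $\gamma_k\leq1$, then $A^+=\Sigma^tW\Sigma^{1-t}$ is the generalized Aluthge transform.

The number $e^{-ty_{kj}}=\max\{\sigma_{k+1}/\sigma_k,1/e\}^t$ is obtained by repeated square roots, with relative error $O(u)$. The truncation gives $e^{-tn}\leq s_{kj}\leq1$. Hence $\kappa(\bS)\leq2$ and $\|S_j^2-I\|_F\leq1/32$, so that $\omega(A_j^+)\leq1/16$. A \emph{step} consists of forming $\bA^+$ and applying Proposition~\ref{prop:jacobi}. Consecutive states therefore satisfy
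\begin{equation}\label{eq:step}
\bA^{(i+1)}=\bR_i^*(I+\bF_i)\big(\bA^{(i)}\big)^+\bR_i,\qquad \bF_i=O(\eta).
\end{equation}

\begin{Proposition}\label{prop:decrease}
Let $\bA$ be in polar form and $\Delta_k=\phi_k(\bA)-\phi_k(\bA^+)$. Then $\Delta_m=0$, and the following hold for each cut $k$.
\begin{itemize}
\item[(i)] $\Delta_k\geq0$.
\item[(ii)] $\min\{\gamma_k(A_j^+),1\}\geq(1-t)y_{kj}+ty_{k,j+1}-2\Delta_k$.
\item[(iii)] If $\gamma_k(A_j)\geq g$ for all $j$, then $\Delta_k\geq\frac16tg\min\{1,\delta_k(\bA)^2\}$.
\end{itemize}
\end{Proposition}

\begin{proof}
The diagonals of both $S_j$ and $\Sigma_jS_j^{-1}$ are nonincreasing. Hence $\Delta_k=\sum_j\Delta_{kj}$, where
$$\Delta_{kj}=\phi_k(S_{j+1})+\phi_k(\Sigma_jS_j^{-1})-\phi_k(A_j^+).$$
These numbers are nonnegative by~\eqref{eq:weyl}, and they vanish for $k=0$ and $k=m$. This proves (i). Taking second differences in $k$, we get
$$\gamma_k(A_j^+)\geq ty_{k,j+1}+\gamma_k(A_j)-ty_{kj}-2\Delta_{kj},$$
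which gives (ii).

For (iii), let $a=e^{-tg}$, $V=\wedge^kW_j$ and $Q=\diag(1,a,\ldots,a)$. The first coordinate corresponds to the index set $\{1,\ldots,k\}$. Both $S_{j+1}$ and $\Sigma_jS_j^{-1}$ have $\gamma_k\geq tg$. So each of their compounds, divided by its norm, is $Q$ times a diagonal contraction, and $e^{-\Delta_{kj}}\leq\|QVQ\|$. For Hermitian $X,Y$ one has $2\|XY\|\leq\|X^2+Y^2\|$, see~\cite{BK90}. Take $X=Q$ and $Y=VQV^*$. Then $X^2+Y^2$ is $2a^2I$ plus $1-a^2$ times the sum of two rank-one projectors. That sum has norm $1+|V_{11}|=1+|\det W_j^{11}|$. Therefore,
$$e^{-\Delta_{kj}}\leq1-\tfrac12(1-a^2)\big(1-|\det W_j^{11}|\big).$$
Here $1-a^2\geq tg$ and $|\det W_j^{11}|\leq\exp(-\|W_j^{21}\|_F^2/2)\leq1-\frac13\min\{1,\|W_j^{21}\|_F^2\}$. Summation over $j$ proves (iii).
\end{proof}

For $p=1$, part (i) says that the singular values of $A^+$ are log-majorized by those of $A$. So $\|A^+\|_F\leq\|A\|_F$ and, since the trace is preserved,
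\begin{equation}\label{eq:normreducing}
\|A^+-I\|_F\leq\|A-I\|_F.
\end{equation}

\subsection{Deflation and shifts}

Steps are repeated until the state passes one of two tests:
\begin{itemize}
\item[(D)] for some cut $k$, $\min_j\gamma_k(A_j)\geq3g/2$ and $\delta_k(\bA)\leq\theta$;
\item[(F)] for every cut $k$, $\frac1p\sum_j\gamma_k(A_j)\leq8g$.
\end{itemize}
By~\eqref{eq:standing}, rounding changes the thresholds in these tests by less than ten percent. The proofs allow for this.

If (D) holds, we \emph{deflate}. That is, we continue separately with the factors $W_j^{11}\Sigma_j^{11}$ and with the factors $W_j^{22}\Sigma_j^{22}$.

If (F) holds, the singular values of $A_p\cdots A_1$ lie in $[\tau,2\tau]$, where $\tau=\prod_j\sigma_m(A_j)$. We form this product explicitly and obtain $P=A_p\cdots A_1+O(\eta\tau)$. Then we compute
\begin{equation}\label{eq:mu}
\mu=\tr(P)/m,\qquad X=P-\mu I,\qquad \nu=\|X\|_F.
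\end{equation}
Unless $X$ is negligible, we \emph{shift}. We choose $d\in\{1,\imath\}$ such that $\re(d^2\tr X^2)\geq0$, and continue with the single matrix
\begin{equation}\label{eq:shift}
A'=I+X/c,\qquad c=\nu/(\alpha d).
\end{equation}
To first order, diagonalizing $(A')^*A'$ means diagonalizing the Hermitian part of $dX$. Thus $d$ is a deterministic substitute for the random multiplier from~\cite{BP25}.

Algorithm~\ref{agm:main} gives the whole procedure. It is started with the counter $h=0$, and it is deterministic when $\rho=0$. Every matrix that it passes to Proposition~\ref{prop:jacobi} has $\omega\leq1/8$, provided that the input does and that $N\rho$ is small.

\begin{algorithm}
\caption{$\textsc{Eig}(\bA,\rho,h)$}\label{agm:main}
\begin{algorithmic}
\State \textbf{Input:} factors $A_j$ of order $m$ with $\omega(A_j)\leq1/8$, radius $\rho\geq0$, counter $h$
\State \textbf{Output:} a multiset of $m$ numbers
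\State If $m=1$, return $A_p\cdots A_1$.
\State Bring $\bA$ to polar form. \Comment{Proposition~\ref{prop:jacobi}}
\If{$\rho>0$}
\State Add to each entry of each $W_j$ an independent number, uniform in $|z|\leq\rho$.
\State Bring the result to polar form.
\EndIf
\While{neither (D) nor (F) holds}
\State Replace $\bA$ by the polar form of $\bS\bA\bS^{-1}$. \Comment{relation~\eqref{eq:S}}
\EndWhile
\If{(D) holds}
\State Deflate to $\bA',\bA''$ and return $\textsc{Eig}(\bA',\rho,0)\cup\textsc{Eig}(\bA'',\rho,0)$.
\EndIf
\State Compute~\eqref{eq:mu}. If $\nu\leq\eta\tau$ or $h=\ell$, return $m$ copies of $\mu$.
\State Compute~\eqref{eq:shift} and return $\{\mu+c(z-1) : z\in\textsc{Eig}(A',0,h+1)\}$.
\end{algorithmic}
\end{algorithm}

\section{Stability and convergence of the method}\label{sec:convergence}

We first show that the nonunitary transformation does not amplify backward errors to first order.

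\begin{Theorem}\label{tm:scaling}
Let $\bA$ be in polar form. If $b=\beta(\bA^+,Z)\leq1/8$, then
$$\beta(\bA,Z)\leq b+3b^2.$$
\end{Theorem}

\begin{proof}
Fix a block $j$ and a position $(i,l)$ in it. Put
$$r=s_{lj}/s_{ij},\qquad R=\sigma_l(A_j)/\sigma_i(A_j),\qquad w=1-t+tR^2.$$
We claim that $r^2\leq w$. By the inequality of weighted means, $R^{2t}\leq w$. If $l\leq i$, then $r\leq R^t$. If $l>i$, then either no gap between $i$ and $l$ is truncated and $r=R^t$, or $r^2\leq e^{-2t}\leq1-t$. This proves the claim.

Let $\bE$ attain $\beta(\bA^+,Z)$, and let $x$ be its entry in the chosen position. Define block diagonal matrices $\bF$ and $\bG$ whose entries in that position are
$$f=(1-t)rx/w\quad\text{and}\quad f'=tRrx/w,$$
respectively. Then $f+Rf'=rx$ and $|f|^2/(1-t)+|f'|^2/t=r^2|x|^2/w\leq|x|^2$. Summing over all positions and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:split}
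\bS^{-1}\bE\bS=\bF+\bY,\qquad \bY=\bSig^{-1}\bG\bSig,\qquad \|\bF\|_F+\|\bG\|_F\leq b.
\end{equation}
Also, $|Rf'|\leq r|x|\leq2|x|$, so $\|\bY\|_F\leq2b$.

The matrix $\bW\bG\bW^*$ is block diagonal, and $\bA\bY=\bW\bG\bW^*\bA$. Therefore,
\begin{align*}
(I+\bE)\bA^+&\sim(I+\bY+\bF)\bA\sim(I+\bY)^{-1}(I+\bY+\bF)\bA(I+\bY)\\
&=\big(I+(I+\bY)^{-1}\bF\big)\big(I+\bW\bG\bW^*\big)\bA.
\end{align*}
By~\eqref{eq:split}, $\beta(\bA,Z)\leq(b+b^2/4)/(1-2b)\leq b+3b^2$.
\end{proof}

Together with~\eqref{eq:basic} and~\eqref{eq:step}, the theorem shows that going back through one computed step replaces $b$ by at most $b+O(b^2+\eta)$. By induction, consecutive states satisfy
\begin{equation}\label{eq:chain}
\beta\big(\bA^{(0)},\lambda(\bA^{(i)})\big)=O(i\eta),
\end{equation}
as long as $i^2\eta$ is below a small absolute constant. This is the linear accumulation of errors familiar from unitary methods. The condition number of the accumulated transformation does not appear.

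The threshold $\theta$ in (D) is of order $\sqrt u$, up to polynomial factors. This is sufficient, because deflation has only a second-order effect.

\begin{Proposition}\label{prop:deflation}
Let $\bA$ be in polar form, with $\gamma_k(A_j)\geq g$ for all $j$ and $\delta=\delta_k(\bA)\leq g/64$. Let $\bA'$ and $\bA''$ be obtained by deflation at the cut $k$, and let $b=\beta(\bA',Z')+\beta(\bA'',Z'')$. Then
$$\beta(\bA,Z'\cup Z'')\leq b+O\big(b^2+\delta^2/g^2\big).$$
\end{Proposition}

\begin{proof}
Obtain $\bW_0$ from $\bW$ by deleting all parts $W_j^{12}$ and $W_j^{21}$, and put $\bA_0=\bW_0\bSig$. Then $\|\bW_0\|\leq1$ and $\|\bW_0^{-1}\|\leq(1-\delta^2)^{-1/2}$. We have $\bA=(I+\bK)\bA_0$, where $\bK=(\bW-\bW_0)\bW_0^{-1}$. The matrix $\bK$ is block diagonal, its blocks have only $12$ and $21$ parts, and $\|\bK\|_F\leq2\delta$.

Consider the map $\mathcal L(\bY)=\bA_0\bY\bA_0^{-1}$ on block diagonal matrices. Those with only $21$ parts form an invariant subspace. On it, $\mathcal L$ multiplies the Frobenius norm by at most $e^{-g}(1-\delta^2)^{-1/2}\leq1-g/4$. The same holds for $\mathcal L^{-1}$ and the $12$ parts. Two Neumann series thus give $\bY$ and $\bY'=\mathcal L(\bY)$ such that
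$$\bY-\bY'=\bK,\qquad \|\bY\|_F,\ \|\bY'\|_F\leq x:=8\delta/g\leq1/8.$$
Set $\bQ=(I+\bK)(I+\bY')=I+\bY+\bK\bY'$. Choose $\bE$ with $\|\bE\|_F\leq b$ and $\lambda((I+\bE)\bA_0)=Z'\cup Z''$. Then
$$(I+\bY)(I+\bE)\bA_0(I+\bY)^{-1}=(I+\bY)(I+\bE)\bQ^{-1}\bA=(I+\bE')\bA,$$
where $\bE'=\big((I+\bY)\bE-\bK\bY'\big)\bQ^{-1}$. Since $\|\bK\bY'\|_F\leq x^2$, we get $\|\bE'\|_F\leq b+O(bx+x^2)$.
\end{proof}

We turn to convergence. The next proposition limits how far $\phi_k$ can still decrease once $\delta_k$ is small.

\begin{Proposition}\label{prop:lower}
Let $\bA$ be in polar form, with $\gamma_k(A_j)\geq g$ for all $j$ and $\delta=\delta_k(\bA)\leq g/16$. If $\bE$ is block diagonal and $\epsilon=\|\bE\|_F\leq g/16$, then
$$\psi_k\big((I+\bE)\bA\big)\geq\phi_k(\bA)-O\big(N\delta^2/g+N\epsilon\big).$$
\end{Proposition}

\begin{proof}
Put $v=\delta+\epsilon\leq g/8$, $r=8v/g\leq1$ and $\zeta=\delta^2+\epsilon+vr\leq2v$. Write a factor of $(I+\bE)\bA$ as $V\Sigma$. Then
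$$\|V^{12}\|,\|V^{21}\|\leq v,\qquad \|V^{22}\|\leq1+\epsilon,\qquad \sigma_{\min}(V^{11})\geq1-\delta^2-\epsilon.$$
Let $\|X\|\leq r$ and $Y=\Sigma^{22}X(\Sigma^{11})^{-1}$, so that $\|Y\|\leq(1-g/2)r$. We have
$$V\Sigma\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}I\\X'\end{bmatrix}(V^{11}+V^{12}Y)\Sigma^{11},\qquad X'=(V^{21}+V^{22}Y)(V^{11}+V^{12}Y)^{-1}.$$
Here $\sigma_{\min}(V^{11}+V^{12}Y)\geq1-\zeta$, and
$$\|X'\|\leq r\,\frac{g/8+(1+\epsilon)(1-g/2)}{1-2v}\leq r\,\frac{1-3g/8+v}{1-2v}\leq r.$$
Start from $X=0$ and apply this identity to the factors in turn, going $s$ times around the cycle. The leading $k\times k$ minor of the $s$th power of the perturbed product then has modulus at least $\big(e^{\phi_k(\bA)}(1-\zeta)^{kp}\big)^s$. The spectral radius formula for the $k$th compound gives $\psi_k((I+\bE)\bA)\geq\phi_k(\bA)-2N\zeta$. Finally, $\zeta=O(\delta^2/g+\epsilon)$.
\end{proof}

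Denote by $\Delta_k^{(i)}$ the number from Proposition~\ref{prop:decrease} for the state $\bA^{(i)}$. By~\eqref{eq:step},
\begin{equation}\label{eq:phistep}
\phi_k(\bA^{(i+1)})=\phi_k(\bA^{(i)})-\Delta_k^{(i)}+O(N\eta).
\end{equation}

\begin{Proposition}\label{prop:window}
Suppose that the loop in Algorithm~\ref{agm:main} performs $M$ consecutive steps, from $\bA^{(0)}$ to $\bA^{(M)}$. Then $\sum_{i<M}\Delta_k^{(i)}>g/2$ for some cut $k$.
\end{Proposition}

\begin{proof}
Since $\bA^{(0)}$ fails (F) and $7g\leq1/p$, there is a cut $k$ with $\frac1p\sum_jy_{kj}^{(0)}\geq7g$. Set $r_i=\sum_{l=i}^{M-1}\Delta_k^{(l)}$ and suppose that $r_0\leq g/2$.

We first show that the gap at $k$ spreads to all factors. Let $J=(1-t)I+t\Pi$, where $\Pi$ is the cyclic shift of order $p$. By Proposition~\ref{prop:decrease}(ii), the vectors $y^{(i)}=(y_{kj}^{(i)})_j$ satisfy, entry by entry,
$$y^{(i+1)}\geq Jy^{(i)}-2\Delta_k^{(i)}-O(\eta).$$
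The matrix $J$ is stochastic and circulant. For $p\geq2$, its eigenvalues other than $1$ have squared modulus at most $1-4t(1-t)\sin^2(\pi/p)\leq1-8t/p^2$. So all entries of $J^i$ are at least $1/p-e^{-4ti/p^2}\geq1/(2p)$ when $i\geq M/2$. The bound $1/(2p)$ is trivial for $p=1$. It follows that
$$y_{kj}^{(i)}\geq\tfrac72g-2r_0-O(M\eta)\geq2g,\qquad M/2\leq i<M,\quad 1\leq j\leq p.$$
These states fail (D), so $\delta^{(i)}:=\delta_k(\bA^{(i)})\geq\theta/2$. By Proposition~\ref{prop:decrease}(iii),
\begin{equation}\label{eq:progress}
\Delta_k^{(i)}\geq\tfrac16tg\min\{1,(\delta^{(i)})^2\}\geq tg\theta^2/24\geq u^2,\qquad M/2\leq i<M.
\end{equation}

Next we show that $r_i$ decreases geometrically in this range. By~\eqref{eq:chain}, $\lambda(\bA^{(M)})=\lambda((I+\bE)\bA^{(i)})$ with $\bE=O(M\eta)$. If $\delta^{(i)}\leq g/16$, then~\eqref{eq:phistep}, \eqref{eq:weyl} and Proposition~\ref{prop:lower} give
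$$r_i\leq\phi_k(\bA^{(i)})-\psi_k(\bA^{(M)})+O(NM\eta)\leq O\big(N(\delta^{(i)})^2/g+NM\eta\big).$$
Since $M\eta=\theta^2/g\leq4(\delta^{(i)})^2/g$, relation~\eqref{eq:progress} yields
$$r_i=O\big(N\Delta_k^{(i)}/(tg^2)\big)=O\big(N^9\Delta_k^{(i)}\big).$$
If $\delta^{(i)}>g/16$, the same bound follows from~\eqref{eq:progress} and $r_i\leq g/2$. Hence $r_{i+1}=r_i-\Delta_k^{(i)}\leq(1-c_1N^{-9})r_i$, where $c_1>0$ is an absolute constant that does not depend on $C_1$. For $C_1$ large enough, we get $\Delta_k^{(M-1)}=r_{M-1}<u^2$, contrary to~\eqref{eq:progress}.
\end{proof}

The recursive calls form a tree. We now examine the shifts along one of its branches.

\begin{Proposition}\label{prop:shift}
Consider a shift from a state $\bA$ to the matrix $A'$, and put $a=|c|\,\|A'\|/\tau$.
\begin{itemize}
\item[(i)] Both $|c|/\tau$ and $a$ are $O(N^{3/2})$, and $\beta\big(\bA,\mu+c(Z-1)\big)\leq a\,\beta(A',Z)+O(\eta)$.
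\item[(ii)] Suppose that there is a previous shift on the branch, at most $\eta^{-1/2}$ steps and deflations earlier. Then $|c|,a\leq1+O(1/N)$. If there was no deflation in between, then $|c|,a\leq1/4$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) We have $\nu=O(\sqrt n\,\tau)$ and $\|A'\|\leq1+2\alpha$, which gives the two bounds. The computed quantities satisfy $\mu I+c(A'-I)=A_p\cdots A_1+O(\eta\tau)$. If $(I+E)A'$ has the spectrum $Z$, then
$$\mu I+c\big((I+E)A'-I\big)=A_p\cdots A_1+cEA'+O(\eta\tau)$$
has the spectrum $\mu+c(Z-1)$. Since $\|(A_p\cdots A_1)^{-1}\|\leq1/\tau$, this matrix equals $(I+E')A_p\cdots A_1$ with $\|E'\|_F\leq a\|E\|_F+O(\eta)$.

(ii) The state is now a single matrix $I+Y=W\Sigma$. Let $I+Y_0$ be the matrix produced by the previous shift. At that shift, $\tr X=O(n^2u\tau)$ and $\nu\geq\eta\tau/2$. Therefore,
$$\|Y_0\|_F\leq\alpha+O(\eta),\qquad |\tr Y_0|\leq\alpha/64,\qquad \re\tr Y_0^2\geq-O(\eta).$$
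An exact step does not increase the Frobenius distance from $I$, by~\eqref{eq:normreducing}. Neither does a deflation, which takes a principal submatrix. The accumulated rounding errors are $O(\sqrt\eta)$, so $\|Y\|_F\leq\alpha(1+\alpha)$. At the present shift, $\tau\geq1-2\alpha$ and $\nu\leq\|Y\|_F+O(\eta)$. This proves the first assertion.

Suppose that there was no deflation. Exact steps preserve $\tr Y$ and $\tr Y^2$, so $|\tr Y|\leq\alpha/32$ and $\re\tr Y^2\geq-\alpha^2/128$. Let $B=(Y+Y^*)/2$. Then
$$2B=\Sigma^2-I-Y^*Y.$$
By (F), every $\gamma_k(\Sigma)$ is at most $9g$. So the traceless part of $\Sigma^2$ has Frobenius norm at most $18gN^{3/2}\leq\alpha/32$. Also, $\|Y^*Y\|_F\leq\alpha/32$. Hence $\|B\|_F\leq\alpha/32+|\tr Y|\leq\alpha/16$, and
$$\|Y\|_F^2=2\|B\|_F^2-\re\tr Y^2\leq\alpha^2/64.$$
Thus $\nu\leq\alpha/7$, which gives the second assertion.
\end{proof}

The last auxiliary result is needed only for the randomized variant.

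\begin{Proposition}\label{prop:random}
Let $\bA$ be in polar form and $u\leq\epsilon\leq\rho\leq1$. Obtain $X_j$ from $W_j$ by adding independent numbers, uniform in $|z|\leq\rho$, to all entries. With probability at least $1-9N^3\epsilon/\rho$, the inequality
$$\psi_k(\widetilde\bA)\geq\phi_k(\bA)-O(N\ell)$$
holds for all $k$ and all $\widetilde\bA$ with factors $\widetilde X_j\Sigma_j$ such that the entries of $\widetilde X_j-X_j$ have modulus at most $\epsilon$.
\end{Proposition}

\begin{proof}
We may assume that $9N^3\epsilon\leq\rho$. Let $f(X)$ be the $k$th elementary symmetric function of the eigenvalues of $X_p\Sigma_p\cdots X_1\Sigma_1$. By the Cauchy--Binet formula,
$$f(X)=\sum_{|I_1|=\cdots=|I_p|=k}\ \prod_j\det X_j[I_{j+1},I_j]\,\det\Sigma_j[I_j,I_j].$$
This polynomial has at most $N^2$ variables, has degree $kp$, and is affine in each variable. The coefficient of $\prod_j\prod_{i\leq k}(X_j)_{ii}$ is $e^{\phi_k(\bA)}$.

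For every set $J$ of variables, the mixed derivative satisfies
\begin{equation}\label{eq:derivative}
\mathbb E\,|\partial_Jf/f|\leq(2/\rho)^{|J|}.
\end{equation}
Indeed, let $\partial_Jf\not\equiv0$ and $z\in J$. Almost surely, $f=(z-w)\partial_zf$, where $w$ and $\partial_Jf/\partial_zf$ do not depend on $z$. The mean of $|z-w|^{-1}$ over a disc of radius $\rho$ is at most $2/\rho$. Integrate in $z$ and apply induction to $\partial_zf$.

Taylor's formula and~\eqref{eq:derivative} give
$$\mathbb E\,\sup_{\widetilde X}\big|f(\widetilde X)/f(X)-1\big|\leq(1+2\epsilon/\rho)^{N^2}-1\leq4N^2\epsilon/\rho.$$
For the monomial above, \eqref{eq:derivative} gives $\mathbb E\,|e^{\phi_k(\bA)}/f|\leq(2/\rho)^N$. By Markov's inequality, outside an event of probability $8N^2\epsilon/\rho+\epsilon$, all admissible $\widetilde X$ satisfy
$$|f(\widetilde X)|\geq\tfrac12\epsilon(\rho/2)^Ne^{\phi_k(\bA)}.$$
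Since $|f(\widetilde X)|\leq2^Ne^{\psi_k(\widetilde\bA)}$, a union bound over $k$ completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{tm:main}
Let $A_1,\ldots,A_p\in\C^{n\times n}$ be floating-point matrices with $\omega(A_j)\leq1/8$. Consider Algorithm~\ref{agm:main} in either of the following two cases:
\begin{itemize}
\item[(i)] $\rho=0$ and $q=CN^{20}\ell^3(1+L(\bA))$;
\item[(ii)] $\rho=C_3N^{21}\ell^3u/\xi$ and $q=CN^{23}\ell^4/\xi$, where $0<\xi<1$.
\end{itemize}
If $q^2u\leq1$, the algorithm stops after at most $q$ operations, and its output $\widehat Z$ satisfies
$$\beta(\bA,\widehat Z)\leq qu.$$
In case (i) this always holds. In case (ii) it holds with probability at least $1-\xi$.
\end{Theorem}

\begin{proof}
Let $H=1+L(\bA)$ in case (i), and $H=\ell$ in case (ii). Set
$$K=M\lceil C_2N^2H/g\rceil=O(N^{14}\ell H).$$
There are at most $n-1$ deflations and at most $\ell$ consecutive shifts, so there are at most $2n(\ell+1)$ calls. If none takes more than $K$ steps, the total number of transformations is at most $K'=O(n\ell K)$. Put
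$$\varepsilon=N^{3/2}K'\eta+N^2\rho.$$
In both cases, $\varepsilon=O(qu/C)$ and $N^4\ell K'=O(q/C)$. Since $q^2u\leq1$, the choice of $C$ makes $N^4K'\varepsilon$ smaller than any prescribed absolute constant. In particular, $(K')^2\eta$ is small.

\emph{Termination.} Suppose that some call performs $K$ steps, from $\bA^{(0)}$ to $\bA^{(K)}$, and take the first such call. By Proposition~\ref{prop:window},
$$\sum_k\sum_{i<K}\Delta_k^{(i)}\geq C_2N^2H/2.$$
In view of~\eqref{eq:phistep}, this is impossible for large $C_2$ once we show that
\begin{equation}\label{eq:drop}
\phi_k(\bA^{(0)})-\phi_k(\bA^{(K)})\leq O(NH)\quad\text{for all }k,
\end{equation}
with a constant independent of $C_2$.

The quantity $L=\phi_1+\phi_{m-1}-\phi_m$ does not increase in an exact step. It grows by at most $O(N\eta)$ through the rounding in one transformation, and by at most $O(\theta^2)$ in a deflation. Right after a shift it is at most $1$. Thus $L(\bA^{(0)})\leq H+1$ in case (i), and also in case (ii) if the call lies below a shift. Since $\phi_m$ changes only through rounding,
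$$\phi_k(\bA^{(K)})\geq\tfrac km\phi_m(\bA^{(K)})\geq\tfrac km\phi_m(\bA^{(0)})-1\geq\phi_k(\bA^{(0)})-nL(\bA^{(0)})-1,$$
which gives~\eqref{eq:drop}.

The remaining calls are those in case (ii) that begin with a random perturbation. There are at most $n$ of them. In such a call, \eqref{eq:basic} and~\eqref{eq:chain} show that $\lambda(\bA^{(K)})=\lambda(\widetilde\bA)$, with $\widetilde\bA$ as in Proposition~\ref{prop:random} and $\epsilon=O(K\eta)=O(N^{17}\ell^3u)$. This includes the rounding of the random numbers. The perturbation itself changes $\phi_k$ by at most $1$. Hence~\eqref{eq:drop} follows from~\eqref{eq:weyl} and Proposition~\ref{prop:random}, applied conditionally on the earlier computation. The total failure probability is at most $9N^4\epsilon/\rho\leq\xi$, by the choice of $C_3$.

Thus every call takes fewer than $K$ steps. By Proposition~\ref{prop:jacobi}, the number of operations is $O(N^4\ell K')\leq q$.

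\emph{Backward error of the ideal output.} Assign to every state and every input of a call a multiset $Z$, starting from the leaves of the tree. Where the algorithm returns without a further call, take the exact spectrum of the current product. Keep $Z$ unchanged through steps, take the union at a deflation, and apply $z\mapsto\mu+c(z-1)$ exactly at a shift. At the leaves, $\beta=0$.

By~\eqref{eq:basic}, Theorem~\ref{tm:scaling}, and Propositions~\ref{prop:deflation} and~\ref{prop:shift}, every transformation satisfies
\begin{equation}\label{eq:tree}
\beta\leq a\,b\,(1+O(b))+e.
\end{equation}
Here $\beta$ is the backward error before the transformation, and $b$, assumed small, is the backward error after it. At a deflation, $b$ is the sum of the two backward errors. The factor $a$ equals $1$, except at shifts. The local error $e$ is $O(N\rho)$ for a random perturbation, $O(\theta^2/g^2)=O(K\eta)$ for a deflation, and $O(\eta)$ otherwise.

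By Proposition~\ref{prop:shift}, the first shift on a branch has $a=O(N^{3/2})$. At most $n$ later shifts have $a>1/4$, and these have $a\leq1+O(1/N)$. So the product of the factors $a$ along any part of a branch is $O(N^{3/2})$. No random perturbation lies below a shift. If the terms $O(b)$ are omitted, \eqref{eq:tree} therefore gives $\beta=O(\varepsilon)$ everywhere. By induction from the leaves, those terms contribute at most the factor $(1+O(\varepsilon))^{K'}\leq2$. Hence the multiset at the root satisfies $\beta(\bA,Z)=O(\varepsilon)$.

\emph{The computed output.} We claim that each element of $\widehat Z$ differs from the corresponding element of $Z$ by a relative amount $O(N^{3/2}\eta)$. On a branch without a shift, the relative error is $O(\eta)$.

Otherwise, let $\tau$ belong to the first shift on the branch. The backward error at that state is $O(\varepsilon)$, so the elements of $Z$ in question have modulus at least $\tau/2$. Below this shift, all ideal values are $O(1)$ for the same reason. By Proposition~\ref{prop:shift}, an absolute error in one of these values is multiplied by $O(N^{3/2}\tau)$ on its way to the root. Each of the $O(n\ell)$ evaluations of $\mu+c(z-1)$ thus contributes $O(N^{3/2}\tau u)$. If the branch ends because $m=1$ or because $\nu$ is negligible, the error at the leaf is $O(\eta)$. If it ends because $h=\ell$, the error at the leaf is $O(1)$, but it is multiplied by the further factor $4^{1-\ell}=O(u)$. This proves the claim.

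Let $\bE$ attain $\beta(\bA,Z)$. Let $QTQ^*$ be a Schur decomposition of the product of the factors of $(I+\bE)\bA$, with diagonal entries $z_i$. Multiply the last factor from the left by $Q\diag(\hat z_i/z_i)Q^*$. The new product has the spectrum $\widehat Z$. Therefore,
$$\beta(\bA,\widehat Z)=O(\varepsilon+N^2\eta)\leq qu.\qedhere$$
\end{proof}

\section{Graded matrices, pencils and products}\label{sec:graded}

The condition $\omega(A_j)\leq1/8$ is removed by doubling the number of factors.

\begin{Theorem}\label{tm:graded}
Let $B_1,\ldots,B_p\in\C^{n\times n}$ be nonzero, let $D_1,\ldots,D_p$ be nonsingular and diagonal, all with floating-point entries, and let $e_j\in\{1,-1\}$. There is an absolute constant $C'$ for which the following hold.
\begin{itemize}
\item[(i)] Let $q=C'(np)^{21}\ell^4\big(1+\sum_j\log\kappa(D_j)\big)$ and $q^2u\leq1$. A deterministic algorithm, using at most $q$ operations, returns the exact spectrum of a product~\eqref{eq:perturbed} in which all $B_j+\delta B_j$ are nonsingular.
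\item[(ii)] Let $0<\xi<1$, $q=C'(np)^{23}\ell^4/\xi$ and $q^2u\leq1$. A randomized algorithm does the same with probability at least $1-\xi$.
\end{itemize}
\end{Theorem}

\begin{proof}
First compute a normwise backward stable singular value decomposition of each $B_j$. For instance, use the two-sided Jacobi method with the largest pivot pair. One of its steps multiplies the off-diagonal Frobenius norm by at most $1-1/(2n^2)$ and commits an error $O(u\|B_j\|_F)$, so $2n^2\ell$ steps suffice. Raise the computed singular values to at least $u$ times the largest one. This gives
$$U_j\Gamma_jV_j^*=B_j+O(\eta\|B_j\|),\qquad \log\kappa(\Gamma_j)=O(\ell),$$
with unitary $U_j$ and $V_j$ known up to $O(\eta)$.

If $e_j=1$, set $A_{2j}=U_j\Gamma_j$ and $A_{2j-1}=V_j^*D_j$. If $e_j=-1$, set $A_{2j}=V_j\Gamma_j^{-1}$ and $A_{2j-1}=U_j^*D_j$. These $2p$ matrices have orthogonal columns, and their computed versions differ from them by left factors $I+O(\eta)$. Moreover, $L(\bA)\leq O(p\ell)+\sum_j\log\kappa(D_j)$. By Theorem~\ref{tm:main}, the output is the spectrum of~\eqref{eq:product} with $B_j$ replaced by
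$$(I+E_j)U_j\Gamma_j(I+E_j')V_j^*\quad\text{or}\quad U_j(I+E_j')^{-1}\Gamma_jV_j^*(I+E_j)^{-1},$$
according to the sign $e_j$. Here $E_j$ and $E_j'$ are $O(qu/C')$. Both matrices are nonsingular and, for large $C'$, within $qu\|B_j\|$ of $B_j$.
\end{proof}

Under the hypotheses of Theorem~\ref{tm:graded}, we obtain the following special cases. Rounding errors in products of diagonal matrices are absorbed by the neighboring matrix $B_j$.
\begin{itemize}
\item For $p=1$ and $D_1=I$, the method is a deterministic, normwise backward stable eigenvalue algorithm that terminates on every nonzero complex matrix.
\item A graded matrix $D_1BD_2$ is similar to $BD_2D_1$. The output is the spectrum of $D_1(B+\delta B)D_2$, with $\|\delta B\|=O(qu\|B\|)$. Taking $B$ with normalized columns gives a small backward error in every column of a matrix without zero columns.
\item For a pencil $D_1B_1D_2-\lambda D_3B_2D_4$, use the product $B_2^{-1}(D_3^{-1}D_1)B_1(D_2D_4^{-1})$. The output is the spectrum of $D_1(B_1+\delta B_1)D_2-\lambda D_3(B_2+\delta B_2)D_4$, with $\|\delta B_j\|=O(qu\|B_j\|)$, for four unrelated gradings.
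\end{itemize}

Errors can also be moved across a grading in another way. This leads to a much cheaper method, although one without a convergence guarantee.

\begin{Proposition}\label{prop:power}
Let $\Gamma$ be a positive diagonal matrix and $\|E_i\|_F\leq\epsilon$, $1\leq i\leq r$. If $r\epsilon$ is below a small absolute constant, then
$$(I+E_1)\Gamma(I+E_2)\Gamma\cdots(I+E_r)\Gamma=\big(I+O(r\epsilon)\big)\Gamma^r\big(I+O(r\epsilon)\big).$$
\end{Proposition}

\begin{proof}
After a permutation, the diagonal of $\Gamma$ is nonincreasing. Suppose that the product of the first $i$ pairs of factors is $X\Gamma^iY$, where $X$ is lower triangular, $Y$ is upper triangular, and both are within $1/2$ of $I$ in the Frobenius norm. The matrix $I+YE_{i+1}Y^{-1}$ has an LU factorization $X_1Y_1$ with both factors equal to $I+O(\epsilon)$. This follows from the contraction principle, since taking a triangular part does not increase the Frobenius norm. Then
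$$X\Gamma^iY(I+E_{i+1})\Gamma=X\big(\Gamma^iX_1\Gamma^{-i}\big)\,\Gamma^{i+1}\,\big(\Gamma^{-1}Y_1Y\Gamma\big).$$
Neither of the two diagonal similarities increases the modulus of an entry. So $\|X-I\|_F$ and $\|Y-I\|_F$ grow by $O(\epsilon)$ when $i$ increases by one.
\end{proof}

Suppose that the $D_j$ are positive. Write $D_j=\Gamma_j^{r_j}$ with $r_j=\max\{1,\lceil\log_2\kappa(D_j)\rceil\}$, so that $\kappa(\Gamma_j)\leq2$. Apply the periodic QR algorithm~\cite{BGV92}, or its QZ version, to the resulting $p+\sum_jr_j$ factors. Assume that it terminates with a backward error whose Frobenius norm is at most $\epsilon$ times the norm of each factor, and that $\epsilon\max_jr_j$ is small. The errors in the copies of $\Gamma_j$ are then multiplicative errors of size at most $2\epsilon$. Proposition~\ref{prop:power} moves them to the neighboring matrices $B_j$. This gives~\eqref{eq:perturbed} with $O(\epsilon\max_jr_j)$ in place of $qu$.

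\section{Conclusion}\label{sec:conclusion}

We constructed a norm-reducing Jacobi-type method whose nonunitary steps do not amplify backward errors to first order. When the unit roundoff is below an inverse polynomial bound, the method terminates in polynomially many operations and computes the spectrum of any graded matrix, pencil or product of the form~\eqref{eq:product}, with a backward error that respects the grading. The bounds depend logarithmically on the grading for the deterministic method, and not at all for the randomized one. We did not optimize the exponents, and we report no experiments. It remains open whether the same guarantees can be had at nearly cubic cost, and whether the original element-wise and block Eberlein methods are backward stable.

\end{document}
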